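\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lr}{L^2_{1/\rho}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Exponential Lower Bounds for Learning Transition Manifolds of Well-Conditioned Metastable Systems}
\author{Claude}
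\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The transition manifold approach aims to compute reaction coordinates at a cost set by the slow dynamics and not by the state space dimension $n$. We prove that no method can guarantee this. We construct overdamped Langevin systems on the flat $n$-torus with two metastable states of equal weight, a relaxation time of order one within each state, a Hessian of norm $O(\log^2 n)$, and a one-dimensional, essentially straight transition manifold. Deciding whether two test points belong to the same state nevertheless takes $2^{\Omega(n)}$ evaluations. This holds for every adaptive algorithm with access to exact equilibrium samples and to the normalized density with all its derivatives. With fewer evaluations one cannot even tell whether the system is metastable, and every normalized kernel learned from the data merges the two states. The proof uses fast gauge variables and sparse codes to realize an exponentially large expander graph in a well-conditioned potential.
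\end{abstract}

\section{Introduction}

A molecule with thousands of degrees of freedom often does very little on long time scales: it stays in one of a few conformations and occasionally jumps to another. A \emph{reaction coordinate} is a low-dimensional observable that resolves these jumps. Much of data-driven model reduction rests on the hope that such an observable can be found cheaply whenever the slow dynamics is simple, however large the dimension $n$ may be.

The \emph{transition manifold approach} gives this hope a precise form~\cite{BKKBDS}. At a lag time $\tau$ between the fast and the slow time scales, the transition densities $p^\tau_x$ lie near a low-dimensional manifold, and coordinates on that manifold are good reaction coordinates. Bittracher, Klus, Hamzi, Koltai and Sch\"utte~\cite{BKHKS} compute them by starting short simulations from test points, embedding the resulting densities into a reproducing kernel Hilbert space, and applying manifold learning to the pairwise distances. The appeal of the method is that it works locally, at the test points, and avoids a global eigenvalue problem in $n$ dimensions.

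Whether this removes the curse of dimensionality was left open. The distortion bounds of~\cite{BKHKS} assume that the transition densities are well represented by the leading Mercer eigenfunctions. The guarantees of~\cite{SDGW} likewise need a kernel that fits the system. The sparse sampling result of~\cite{BMKS} controls the number of starting points needed to evaluate a loss function, but not the total cost of finding its minimizer. Neural networks can replace the fixed kernel~\cite{VAMP,JM}, so the failure of one kernel would not settle the matter. On the positive side, Bizeul and Klartag~\cite{BK} proved that for strongly convex potentials every function of bounded Dirichlet energy is close to a polynomial whose degree does not depend on $n$. One might expect an efficient method to exist also for a smooth potential with two rapidly relaxing states.

We show that there is none. The article contains three results.
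\begin{enumerate}[itemsep=0ex]
\item There are systems with polylogarithmic Hessian and a one-dimensional transition manifold on which every algorithm needs $2^{\Omega(n)}$ evaluations to compare just two test points (Theorem~\ref{thm:main} and Corollary~\ref{cor:rc}).
\item At any lower cost, these systems are indistinguishable from systems with other numbers or populations of states, including systems with no slow process at all (Corollary~\ref{cor:detect}).
\item For an explicit ring with three-body interactions, the Gaussian kernel contracts the transition manifold exponentially at every bandwidth (Proposition~\ref{prop:ring}).
\end{enumerate}

The closest earlier results concern discrete systems. Goldreich and Ron~\cite{GR} showed that one expander graph cannot be distinguished from two until a cycle has been found. Versions of this argument with hidden vertex labels and random lifts appear in~\cite{CKKMP,Mel,PS}, and our final step follows them. Bhatnagar, Bogdanov and Mossel~\cite{BBM} proved complexity-theoretic hardness of convergence diagnostics for Markov chains given by circuits. All these chains may jump between unrelated states, which a diffusion with a moderate force field cannot do. For smooth potentials, exponential lower bounds for sampling are known, see for example~\cite{HZ}. They hide a region of large mass, which equilibrium samples would reveal. Indeed, for the systems considered here, generating new samples from given ones is easy~\cite{KLV}. The new ingredients are the realization of a graph with $2^{\Omega(n)}$ vertices at polylogarithmic stiffness, and a lower bound for finding cycles when the positions of all vertices are known.

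Section~\ref{sec:setting} defines the systems and the cost model and states the main theorem, which is proved in Section~\ref{sec:construction}. Section~\ref{sec:example} treats the explicit example, and Section~\ref{sec:conclusion} discusses limitations. The more technical proofs are collected in Appendix~\ref{sec:proofs}.

\section{Reaction coordinates of well-conditioned systems}
\label{sec:setting}

Let $\X=(\R/2\Z)^n$, which one may think of as a space of $n$ angles. For $V\in C^\infty(\X)$ consider
\[
dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dW_t .
\]
We normalize $V$ so that the invariant density is $\rho=e^{-V}$. Let $p^t_x$ be the density of $X_t$ given $X_0=x$. The operator $-\nabla\cdot\nabla+\nabla V\cdot\nabla$ has eigenvalues $0=\lambda_0<\lambda_1\le\dots$ and eigenfunctions $\phi_i$ that are orthonormal in $L^2_\rho$. The transfer operator thus has the eigenpairs $(e^{-\lambda_it},\phi_i\rho)$. Densities are compared in the norm $\|f\|_{\Lr}^2=\int f^2/\rho$. Matrix norms are operator norms.

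\subsection{Metastability and reducibility}

Following~\cite{BKHKS}, the system is \emph{$(\varepsilon,r)$-reducible} at lag time $\tau$ if the set $\{p^\tau_x\mid x\in\X\}$ contains an $r$-dimensional manifold that comes within $\Lr$-distance $\varepsilon$ of every $p^\tau_x$. For $r=1$ our manifolds will be arcs, that is, homeomorphic images of $[0,1]$. A probability density $p$ has \emph{Poincar\'e constant} at most $C_0$ if $\Var_p(f)\le C_0\int|\nabla f|^2p$ for all smooth $f$.

\begin{definition}
\label{def:meta}
Let $w=(w_1,\dots,w_d)$ be a probability vector with positive entries, and let $b\ge1$. The system is \emph{$(w,b)$-metastable} with constant $C_0$ if $\rho=\sum_jw_j\rho_j$ for probability densities $\rho_j$, and
\begin{enumerate}[label=(\roman*),itemsep=0ex]
\item $\|\nabla^2V(x)\|\le C_0b^2$ for all $x\in\X$,
\item each $\rho_j$ has Poincar\'e constant at most $C_0$,
\item there are sets $A_1,\dots,A_d$ at mutual distance at least $1/C_0$ with $\rho_j(A_j)\ge1-e^{-b}$.
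\end{enumerate}
\end{definition}

The parameter $b$ plays the role of a barrier height. For two states, the definition describes the most favorable situation for the transition manifold approach.

\begin{proposition}
\label{prop:reducible}
Let the system be $(w,b)$-metastable with constant $C_0$. Then $\lambda_{d-1}\le Ce^{-b}$ and $\lambda_d\ge1/C_0$, where $C$ depends only on $C_0$ and $w$. If moreover $w=(\frac12,\frac12)$ and $b\ge2\log n$, the following holds at the lag time $\tau=Cb^2n$.
\begin{enumerate}[label=(\alph*),itemsep=0ex]
\item The system is $(e^{-n},1)$-reducible, and for all $x\in\X$,
\begin{equation}
\label{eq:line}
\big\|p^\tau_x-\rho-e^{-\lambda_1\tau}\phi_1(x)\,\phi_1\rho\big\|_{\Lr}\le\tfrac12e^{-n}.
\end{equation}
\item As $n\to\infty$, we have $\lambda_1\tau\to0$ and $\|\rho_1-\rho_2\|_{\Lr}\to2$. For $x\sim\rho_j$ and a suitable sign of $\phi_1$, we have $\phi_1(x)\to(-1)^{j-1}$ and $\|p^\tau_x-\rho_j\|_{\Lr}\to0$ in probability.
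\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{sec:proofs}. The transition manifold thus follows a straight line, and equilibrium test points accumulate at two places on it. The least one can ask of a reaction coordinate is to tell whether two test points sit at the same place.

\subsection{A measure for the cost of an algorithm}

\begin{definition}
\label{def:requests}
An \emph{algorithm} has unlimited computing power, may use randomness, and learns about the system through adaptively chosen \emph{requests} of two kinds.
\begin{enumerate}[label=(\roman*),itemsep=0ex]
\item An \emph{equilibrium request} draws a label $j\sim w$ and a point $x\sim\rho_j$, independently of the past. It returns $x$ and withholds the label.
\item A \emph{local request} at any chosen $x\in\X$ returns the restriction of $V$ to the cube $\{x'\mid\|x'-x\|_\infty\le c_0\}$, where $c_0>0$ is a fixed radius.
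\end{enumerate}
The \emph{transcript} consists of the algorithm's random choices and all answers it has received.
\end{definition}

A local request gives the normalized density and all derivatives of $V$ at $x$. Hence the model covers simulation bursts, biased and steered dynamics, and any subsequent training of kernels or networks. It also covers exact trajectories, since one can run the diffusion until it leaves the known cube and then make a new request. Condition~(i) of Definition~\ref{def:meta} gives $|\nabla V|\le C_0b^2\sqrt n$, so a trajectory of length $t$ costs $O(1+b^2\sqrt n\,t)$ requests on average.

\subsection{The lower bound}

\begin{theorem}
\label{thm:main}
For every integer $m\ge2$ there are $c_0,C_0>0$ with the following property. Let $n\ge C_0$ and $b\ge\log n$. For every probability vector $w$ whose entries are positive multiples of $1/m$, there is a random potential $V_w$ on $\X$ such that:
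\begin{enumerate}[label=(\alph*),itemsep=0ex]
\item Every realization of $V_w$ is $(w,b)$-metastable with constant $C_0$.
\item Let an algorithm make at most $2^{c_0n}$ requests. Up to an error of $2^{-c_0n}$ in total variation, its transcript under $V_w$ and the withheld labels have the following joint law. The transcript is distributed as under the one-state potential $V_{(1)}$, and the labels are independent draws from $w$, independent of the transcript.
\end{enumerate}
\end{theorem}

For a continuous positive definite kernel $k$ with Hilbert space $\mathbb H$, write $\mu(p)=\int k(x,\cdot)p(x)\,dx$ for the kernel mean embedding.

\begin{corollary}
\label{cor:rc}
Let $m=2$, $w=(\frac12,\frac12)$ and $b\ge2\log n$. Let $x,x'$ be independent equilibrium points of $V_w$, and let an algorithm make at most $2^{c_0n}-2$ requests.
\begin{enumerate}[label=(\alph*),itemsep=0ex]
\item Given $x,x'$, it decides correctly whether they lie in the same set $A_j$ with probability at most $\frac12+o(1)$. The same bound holds for estimating $\|p^\tau_x-p^\tau_{x'}\|_{\Lr}$ to within $0.9$.
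\item If it outputs a kernel $k$ with $|k|\le1$, then $\E\|\mu(\rho_1)-\mu(\rho_2)\|_{\mathbb H}^2\le8\cdot2^{-c_0n}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Treat $x,x'$ as two more equilibrium requests, and encode their labels as signs $\varsigma,\varsigma'$. By Theorem~\ref{thm:main}, no function of the transcript equals $\varsigma\varsigma'$ with probability above $\frac12+2^{-c_0n}$. By Definition~\ref{def:meta}(iii) and Proposition~\ref{prop:reducible}(b), a correct answer to either question in (a) determines $\varsigma\varsigma'$ outside an event of probability $o(1)$.

For (b), draw $x,x'$ after $k$ has been chosen. Then $\E\|\mu(\rho_1)-\mu(\rho_2)\|^2_{\mathbb H}=4\,\E[\varsigma\varsigma'k(x,x')]$. The last expectation vanishes when the labels are independent of the transcript, so it is at most $2\cdot2^{-c_0n}$.
\end{proof}

Comparing different vectors $w$ gives the second consequence at once.

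\begin{corollary}
\label{cor:detect}
For any two vectors $w,w'$ as in Theorem~\ref{thm:main}, an algorithm with at most $2^{c_0n}$ requests accepts $V_w$ and $V_{w'}$ with probabilities that differ by at most $2\cdot2^{-c_0n}$. In particular, it cannot distinguish $\lambda_1\ge1/C_0$ from $\lambda_1\le Ce^{-b}$, count the metastable states, or find their populations.
\end{corollary}

\begin{remark}
The choice $b=2\log n$ gives the Hessian bound in the abstract. With $b=\log^2n$, the Hessian is still polylogarithmic and the separation of time scales is superpolynomial. In both cases the exponent is optimal for the detection of metastability up to a factor $\log n$. Indeed, values and gradients on a grid of mesh $(C_0b^2n)^{-1/2}$ determine $V$ up to an additive error of one, and hence every $\lambda_i$ up to a constant factor.
\end{remark}

\section{Construction of indistinguishable systems}
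\label{sec:construction}

We want the diffusion to imitate a random walk on a graph whose components are expanders. The obvious attempt is to place the vertices in $\R^n$ and join them by channels of bounded length. The following heuristic explains why that fails. On an expander, the mean square distance between two random vertices is comparable to the mean square edge length, so most vertices would crowd into a ball of bounded radius. If $\|\nabla^2V\|\le L$, thermal noise has variance at least $1/L$ in each direction, and only $e^{O(L)}$ points of such a ball can be told apart. An exponentially large graph would then need $L$ of order $n$.

We therefore represent each vertex by a whole subtorus of $\X$, along which the system relaxes quickly. The corresponding quotient of $\X$ has room for an exponentially large expander. From now on, $c$ and $C$ denote positive constants that depend only on $m$, and $n$ is sufficiently large.

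\subsection{Fast gauge variables}

Let $n=N+M+3$ and $H\in\{0,1\}^{N\times M}$. Write the points of $\X$ as $(\theta,z,\omega)$, with $N$, $M$ and $3$ components, and define
\[
\Lambda=(2\Z^N+H\Z^M)\times2\Z^3,\qquad \Y=\R^{N+3}/\Lambda,\qquad \pi(\theta,z,\omega)=\big(\theta-\tfrac12Hz,\ \omega\big).
\]
The map $\pi\colon\X\to\Y$ is a well-defined surjective homomorphism. Our potentials will depend on $x$ only through $\pi(x)$. The variables $z$ then act like the gauge degrees of freedom in Wegner's models without a local order parameter~\cite{Weg}. That quotients by codes and flat tori can be far from Euclidean was shown by Khot and Naor~\cite{KN}. We need in addition that the fibers relax in time $O(1)$.

\begin{lemma}
\label{lem:gauge}
If a density $R$ on $\Y$ has Poincar\'e constant at most $C_1$, then the density on $\X$ proportional to $R\circ\pi$ has Poincar\'e constant at most $C_1+1+\|H\|^2$.
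\end{lemma}

\begin{proof}
The kernel of $\pi$ is the image of the homomorphism $\iota\colon(\R/4\Z)^M\to\X$, $\iota(z)=(\frac12Hz,z,0)$. Indeed, if $\theta-\frac12Hz\in2\Z^N+Hj$ with $j\in\Z^M$, then $(\theta,z,0)=\iota(z+2j)$. So the measure in question is the law of $(Y',0,Y'')+\iota(Z)$, where $Y=(Y',Y'')\sim R$ and $Z$ is uniform and independent of $Y$.

Let $\bar f(y)=\E f((y',0,y'')+\iota(Z))$ be the fiber average of a smooth $f$. By Jensen's inequality, $\Var\bar f(Y)\le C_1\E|\nabla\bar f|^2\le C_1\E|\nabla f|^2$. The uniform measure on $(\R/4\Z)^M$ has Poincar\'e constant less than one. Hence the expected variance of $f$ given $Y$ is at most $(1+\|H\|^2)\E|\nabla f|^2$. Adding the two bounds proves the claim.
\end{proof}

Let $\Gamma=\Z^N/(2\Z^N+H\Z^M)=\F_2^N/H\F_2^M$, and let $g_i\in\Gamma$ be the class of the unit vector $e_i$. The next lemma says that $H$ can be sparse while unit steps mix $\Gamma$ rapidly.

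\begin{lemma}
\label{lem:code}
For every $\alpha>0$ there is $C_\alpha$ such that for all large $n$ one can choose $N,M,H$ and a set $I\subset\{1,\dots,N\}$ with the following properties. Every row and column of $H$ has at most $C_\alpha$ ones, so that $\|H\|\le C_\alpha$. Moreover $|\Gamma|\ge2^{n/C_\alpha}$, and every nontrivial character $\chi$ of $\Gamma$ satisfies $0\le|I|^{-1}\sum_{i\in I}\chi(g_i)\le\alpha$.
\end{lemma}

This lemma and the next two are proved in Appendix~\ref{sec:proofs}. We fix $\Delta=400m$ and $\alpha=1/(20\Delta)$, and choose $H$ and $I$ accordingly.

\subsection{Random graphs with hidden components}
\label{sec:graphs}

Let $U=\Gamma\times\{0,1\}$. An \emph{arc} of direction $i\in I$ leads from a vertex $(v,\epsilon)$, its \emph{owner}, to $(v+g_i,1-\epsilon)$. Paths, cycles and distances ignore the orientation of arcs, and two parallel arcs count as a cycle.

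\begin{lemma}
\label{lem:base}
There are an integer $J\ge cn$ and a graph $\B$ on $U$, in which every vertex owns $\Delta$ arcs, such that
\begin{enumerate}[label=(\alph*),itemsep=0ex]
\item $\B$ has no cycle of length at most $100J$,
\item for every $S\subset U$ with $|S|\le|U|/2$, at least $\Delta|S|/5$ arcs lead from $S$ to $U\setminus S$.
\end{enumerate}
\end{lemma}

The graph $\B$ is fixed and known to the algorithm. Split the arcs owned by each vertex into ten groups of equal size. Also fix a partition of $[m]=\{1,\dots,m\}$ into blocks $F_1,\dots,F_d$ with $|F_j|=w_jm$. Now make the following independent random choices.
\begin{enumerate}[itemsep=0ex]
\item Every vertex \emph{closes} one of its ten groups, chosen uniformly. Its other $\Delta'=9\Delta/10$ arcs are \emph{open}.
\item Every vertex $u$ receives a uniform permutation $\gamma_u$ of $[m]$.
\item Every arc $e$ receives a permutation $h_e$, uniform among those that preserve each block.
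\end{enumerate}
For an arc $e$ from $u$ to $u'$, put $\sigma_e=\gamma_{u'}h_e\gamma_u^{-1}$. The graph $\G$ has the vertex set $U\times[m]$. For every open arc $e$ and every $a\in[m]$, it has an edge from $(u,a)$ to $(u',\sigma_e(a))$, which is owned by $(u,a)$ and inherits the direction of $e$. No edge joins two different parts
\[
\G_j=\{(u,a)\mid\gamma_u^{-1}(a)\in F_j\},\qquad j=1,\dots,d.
\]

\begin{lemma}
\label{lem:expand}
With probability at least $1-e^{-|U|}$, every function $F$ on every part $\G_j$ satisfies
\begin{equation}
\label{eq:graphPI}
\min_{\kappa\in\R}\sum_{p\in\G_j}\deg(p)\,(F(p)-\kappa)^2\le C\sum_{\text{edges }pp'\text{ of }\G_j}(F(p)-F(p'))^2 .
\end{equation}
\end{lemma}

The permutations $\gamma_u$ hide the parts from anyone who has not found a cycle of open arcs. The usual birthday argument does not show that such cycles are hard to find, because the algorithm knows $\B$ and can inspect its vertices in any order. A related routing problem was studied in~\cite{ABOW}. The following lemma supplies the bound we need. The extra root will account for the equilibrium samples.

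\begin{lemma}
\label{lem:cycle}
Let $u_1,\dots,u_q\in U$ have mutual distance greater than $10J$ in $\B$. Add a root vertex and join it to each $u_l$ by an edge that is known to be open. Suppose that an adaptive algorithm inspects at most $T\ge q$ vertices, learning each time which group that vertex has closed. Then the edges known to be open contain a cycle with probability at most
\[
T\,(3\Delta T)^7\,(9/10)^J .
\]
\end{lemma}

\begin{proof}
All cycles of the enlarged graph are longer than $10J$. At a given time, call an arc \emph{hidden} if its owner has not been inspected. Call a path or cycle \emph{alive} if none of its arcs is known to be closed, and let its \emph{cost} be the number of its hidden arcs. Initially every cycle has cost greater than $4J$. One inspection lowers the cost of a cycle by at most two. Let $t^*$ be the first time at which some alive cycle has cost at most $2J$. It suffices to bound $\Prob(t^*\le T)$.

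\emph{Counting cheap cycles.} We claim that at any time $t\le T$ with $t<t^*$, at most $(3\Delta T)^7$ alive cycles have cost at most $4J$. Two vertices are joined by at most one alive path of cost at most $J$, since two such paths would contain an alive cycle of cost at most $2J$. They are also joined by at most one path of length at most $4J$, since all cycles are longer than $8J$.

Mark the endpoints of all edges known to be open. There are at most $3\Delta T$ marked vertices. An alive cycle of cost at most $4J$ contains an edge known to be open, and hence at least two marked vertices. The marked vertices cut it into segments, each of which is a single open edge or consists entirely of hidden arcs. Starting at a marked vertex, take a maximal run of consecutive segments of total cost at most $J$, possibly empty. Then take the next segment, which is entirely hidden, and repeat. A run and its following segment together cost more than $J$. So after at most three such pairs, a final run completes the cycle. This gives at most seven pieces, none of which is the whole cycle. By the previous paragraph, each piece is determined by its endpoints. The cycle is therefore determined by a sequence of seven marked vertices, with repetitions for empty pieces. This proves the claim.

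\emph{Survival.} Suppose that $t^*\le T$, and consider a cycle that is alive with cost at most $2J$ at time $t^*$. Let $t$ be the first time at which its cost was at most $4J$. The cost was then at least $4J-1$, so $t<t^*$. Moreover, the cycle survived at least $J$ later inspections that each revealed one of its arcs. Given the past, each such inspection kills the cycle with probability at least $1/10$. A union bound over $t$ and over the cycles counted above finishes the proof.
\end{proof}

\subsection{From graphs to potentials}

We draw $\G$ in $\Y$, or equivalently as a $\Lambda$-periodic figure in $\R^{N+3}$. For $v\in\Z^N$ and $a\in[m]$, the points
\[
P_0(v,a)=(v,\ a/m,\ 0,\ 0),\qquad P_1(v,a)=(v,\ 0,\ a/m,\ 1)
\]
and their translates by $\{0\}\times2\Z^3$ are called \emph{nodes}. Modulo $\Lambda$, the nodes are exactly the vertices $U\times[m]$. A \emph{link} of direction $i\in I$ is a segment from $P_0(v,a)$ to $P_1(v+e_i,a')$, or a translate of one by $\{0\}\times2\Z^3$. Each edge of $\G$ corresponds to one link modulo $\Lambda$. We parametrize a link $e$ linearly as $e(t)$, $0\le t\le1$, and put $s=1/(40m)$.

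\begin{lemma}
\label{lem:separation}
Two links at $\ell^\infty$-distance less than $10s$ share an endpoint. Consequently, at most $2mn$ links come within $\ell^\infty$-distance $3s$ of any given point.
\end{lemma}

\begin{proof}
Let two links with data $(v,i,a,a')$ and $(\tilde v,\tilde\imath,\tilde a,\tilde a')$ have points at parameters $t,\tilde t$ whose distance is $\delta<1/(4m)$. They must belong to the same translate by $\{0\}\times2\Z^3$. The last coordinate gives $|t-\tilde t|\le\delta$. Suppose that $t\le\frac12$. Coordinate $N+1$ gives $(1-t)|a-\tilde a|/m\le2\delta$, so $a=\tilde a$. The first $N$ coordinates give $\|v-\tilde v\|_\infty\le\delta+\max(t,\tilde t)<1$, so $v=\tilde v$. For $t\ge\frac12$ the same argument applies to the other endpoints. The second claim follows because every node lies on $m|I|\le mn$ links.
\end{proof}

Put $\beta=8b/s^2$, and let $\varphi$ be the density of $Z\sim\mathcal N(0,\beta^{-1}\mathrm{Id})$ in $\R^{N+3}$. Fix a smooth, even, convex function $\eta$ with bounded second derivative such that $\eta=0$ on $[-s,s]$ and $\eta(2s)=1$. With $\Sigma(y)=\sum_l\eta(y_l)$, define
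\[
\zeta(y)=\exp\Big(-\frac{\Sigma(y)}{1-\Sigma(y)}\Big)\quad\text{if }\Sigma(y)<1,\qquad\zeta(y)=0\quad\text{otherwise}.
\]
This cutoff is smooth and log-concave. It equals one for $\|y\|_\infty\le s$ and vanishes for $\|y\|_\infty\ge2s$. Let $Z'$ have the density $\varphi\zeta^\beta/\vartheta$, where
\begin{equation}
\label{eq:theta}
\vartheta=\int\varphi\zeta^\beta\ge\Prob(\|Z\|_\infty\le s)\ge1-2ne^{-4b}\ge1-e^{-b}\ge\tfrac12 .
\end{equation}
Summing over the periodic figure, set
\begin{equation}
\label{eq:R}
R_0(y)=\sum_{\text{nodes }p}\varphi(y-p),\qquad R(y)=R_0(y)+\sum_{\text{links }e\text{ of }\G}\int_0^1(\varphi\zeta^\beta)(y-e(t))\,dt .
\end{equation}
Finally, let $\rho=e^{-V}$ be the probability density proportional to $R\circ\pi$. The term $R_0$ keeps $\rho$ positive and does not depend on $\G$. The normalizing constant does not depend on $\G$ either, since $\int_\Y R=m|U|(1+\Delta'\vartheta)$.

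\begin{lemma}
\label{lem:hessian}
We have $\|\nabla^2\log R\|\le C\beta^2$ everywhere.
\end{lemma}

The computation is given in Appendix~\ref{sec:proofs}.

\begin{proposition}
\label{prop:realize}
If $\G$ satisfies~\eqref{eq:graphPI}, then $V$ is $(w,b)$-metastable with a constant that depends only on $m$.
\end{proposition}

\begin{proof}
Condition (i) follows from Lemma~\ref{lem:hessian}, because $\pi$ is linear with bounded norm. Let $R_j$ collect the terms of~\eqref{eq:R} that belong to the nodes and links of $\G_j$, and let $\rho_j$ be proportional to $R_j\circ\pi$. Since $\int_\Y R_j=|F_j||U|(1+\Delta'\vartheta)$, we have $\rho=\sum_jw_j\rho_j$. Let $A_j$ be the preimage under $\pi$ of the $\ell^\infty$-neighborhood of radius $2s$ of the links of $\G_j$. Condition (iii) then follows from Lemma~\ref{lem:separation} and~\eqref{eq:theta}.

For (ii), Lemma~\ref{lem:gauge} allows us to work on $\Y$. There, for any smooth $f$,
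\[
\int fR_j=\sum_{p}\E f(p+Z)+\vartheta\sum_{e}\int_0^1\E f(e(t)+Z')\,dt,
\]
where $p$ and $e$ run over the vertices and edges of $\G_j$. Put $\mathcal E=\int|\nabla f|^2R_j$ and $F(y)=\E f(y+Z')$. A density that is $\varphi$ times a log-concave function has Poincar\'e constant at most $1/\beta\le1$, by the Brascamp--Lieb inequality~\cite{BL}. Hence
\[
\E(f(y+Z')-F(y))^2\le\E|\nabla f(y+Z')|^2 .
\]
The density of $Z'$ is at most $2\varphi$, so $(F(y)-\E f(y+Z))^2\le2\Var f(y+Z)$. Therefore also
\[
\E(f(y+Z)-F(y))^2\le3\,\E|\nabla f(y+Z)|^2 .
\]
For every $\kappa\in\R$, these two bounds give
\[
\int(f-\kappa)^2R_j\le6\mathcal E+2\sum_p(F(p)-\kappa)^2+2\sum_e\int_0^1(F(e(t))-\kappa)^2\,dt .
\]
Links have length at most two, so
\begin{equation}
\label{eq:along}
\sum_e\max_t\big(F(e(t))-F(e(0))\big)^2\le4\sum_e\int_0^1\E|\nabla f(e(t)+Z')|^2\,dt\le8\mathcal E .
\end{equation}
It follows that $\int(f-\kappa)^2R_j\le C\mathcal E+C\sum_p\deg(p)(F(p)-\kappa)^2$. For the best $\kappa$, the last sum is at most $C\mathcal E$ by~\eqref{eq:graphPI} and~\eqref{eq:along}.
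\end{proof}

\subsection{Indistinguishability}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $V_w$ be the potential above, conditioned on~\eqref{eq:graphPI}. Part (a) is Proposition~\ref{prop:realize}. For part (b), we drop the conditioning both for $w$ and for the vector $(1)$. By Lemma~\ref{lem:expand}, this costs at most $2e^{-|U|}$ in total variation. Let $q$ bound the number of requests.

\emph{Step 1: reduction to inspections.} Let an inspection of $u\in U$ reveal its closed group and the permutations $\sigma_e$ of the open arcs it owns. Since the rows of $H$ are sparse, $\pi$ maps a cube of sufficiently small radius $c_0$ into a cube of radius $s$. On the latter, $R$ depends only on which links within distance $3s$ of the center belong to $\G$. By Lemma~\ref{lem:separation} there are at most $2mn$ candidates, and each is decided by inspecting the two vertices of $U$ below its endpoints. So a local request can be answered with $4mn$ inspections.

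An equilibrium request can be answered with one inspection. Choose $(u,a)\in U\times[m]$ uniformly. With probability $1/(1+\Delta'\vartheta)$, add $Z$ to this node. Otherwise choose one of the $\Delta'$ edges it owns and a point of that edge, both uniformly, and add $Z'$. Return a uniform point of the fiber of $\pi$ over the result. The label is the index $j$ with $\gamma_u^{-1}(a)\in F_j$.

Draw the pairs $(u_1,a_1),\dots,(u_q,a_q)$ and all other auxiliary randomness in advance, and condition on them and on the algorithm's random choices. The transcript is now a function of the answers to at most $T=5mnq$ adaptive inspections.

\emph{Step 2: the samples are far apart.} Let $\mathcal N_\ell$ be the ball of radius $\ell$ around a vertex of $\B$. For $\ell\le40J$ it spans a tree, and it contains all arcs owned by $\mathcal N_{\ell-1}$. Hence $|\mathcal N_\ell|\ge\Delta|\mathcal N_{\ell-1}|$, and so $|\mathcal N_{10J}|\le\Delta^{-30J}|U|$. Except with probability $q^2\Delta^{-30J}$, the vertices $u_l$ therefore satisfy the hypothesis of Lemma~\ref{lem:cycle}. Assume that they do.

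\emph{Step 3: forests reveal nothing.} Call a complete sequence of answers \emph{acyclic} if the revealed open arcs form a forest in which no two of the $u_l$ are connected. Fix such a sequence, with $T'$ distinct inspected vertices, and condition on all $h_e$. Root each tree at its vertex $u_l$ if it has one, and arbitrarily otherwise. By $\sigma_e=\gamma_{u'}h_e\gamma_u^{-1}$, the permutations $\gamma_u$ on a tree are in bijection with the permutation at its root together with the $\sigma_e$ on its arcs. Thus the probability of obtaining these answers together with any prescribed values of $\gamma_{u_1},\dots,\gamma_{u_q}$ equals
\[
10^{-T'}(m!)^{-\Delta'T'-q},
\]
whatever $w$ is. So the joint laws of the answers and of $(\gamma_{u_l})_l$ for $w$ and for $(1)$ agree on acyclic sequences. Their total variation distance is at most the probability of a sequence that is not acyclic. Lemma~\ref{lem:cycle} bounds this probability, since the $\sigma_e$ are independent of the closed groups and can be counted among the algorithm's random choices.

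For the vector $(1)$, the $h_e$ are uniform on all permutations, and the answers are independent of the $\gamma_u$. The indices of the blocks $F_j$ that contain $\gamma_{u_l}^{-1}(a_l)$ are then independent draws from $w$, independent of the transcript. This is the law claimed in (b). The total error is at most
\[
2e^{-|U|}+q^2\Delta^{-30J}+T(3\Delta T)^7(9/10)^J .
\]
Since $J\ge cn$, this is at most $2^{-c_0n}$ if $q\le2^{c_0n}$, with $c_0$ small and $n$ large.
\end{proof}

\section{An illustrative example}
\label{sec:example}

The potentials $V_w$ encode exponentially many random choices. The gauge mechanism alone, however, already defeats standard kernels on a system that can be written in one line. Let $n=2N$ and $b\ge2\log n$. Up to an additive constant, let
\begin{equation}
\label{eq:ring}
V(\theta,z)=-3b\sum_{i=1}^N\cos\big(\pi(2\theta_i-z_i-z_{i+1})\big),\qquad z_{N+1}=z_1 ,
\end{equation}
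where $\pi$ denotes the usual constant throughout this section. Consider a product kernel $k(x,x')=\prod_{l=1}^n\kappa(x_l-x'_l)$, where $\kappa$ is continuous, nonnegative and positive definite on $\R/2\Z$, with $\kappa(0)=1$. This includes the periodic Gaussian kernel and the Gaussian kernel of the standard embedding $\X\subset\R^{2n}$, with any bandwidth.

\begin{proposition}
\label{prop:ring}
The system~\eqref{eq:ring} is $((\frac12,\frac12),b)$-metastable with an absolute constant. For large $n$, the lag time $\tau$ of Proposition~\ref{prop:reducible}, and all $x,x'\in\X$,
\[
\|\mu(p^\tau_x)-\mu(p^\tau_{x'})\|_{\mathbb H}\le2^{-n/4}\,\|p^\tau_x-p^\tau_{x'}\|_{\Lr}+e^{-n}.
\]
\end{proposition}

\begin{proof}
The Hessian has norm $O(b)$. Use the quotient of Lemma~\ref{lem:gauge} without the variables $\omega$, with $(Hz)_i=z_i+z_{i+1}$. The lattice consists of the integer vectors with even sum, so $\Y$ is the union of two unit cubes, centered at $0$ and $e_1$. Let $\rho_1,\rho_2$ be the normalized restrictions of $\rho$ to their preimages.

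On each cube, the centered coordinates are independent with density $p(y)\propto e^{3b\cos2\pi y}$ on $[-\frac12,\frac12]$. This density is even and decreases in $|y|$, so the Cauchy--Schwarz inequality gives $\int(f-f(0))^2p\le\frac14\int f'^2p$. Tensorization and Lemma~\ref{lem:gauge} yield condition (ii). Further, $p$ gives mass at most $2e^{-2b}$ to $\{|y|>\frac14\}$. The concentric cubes of radius $\frac14$ thus yield condition (iii).

Each shift $\theta_i\mapsto\theta_i+1$ preserves $V$ and exchanges $\rho_1$ with $\rho_2$. The eigenvalue $\lambda_1$ is simple for large $n$, so by Proposition~\ref{prop:reducible}(b) each shift changes the sign of $\psi=\phi_1\rho$. Hence $\hat\psi(j)=\int\psi(x)e^{\mathrm i\pi j\cdot x}dx$ vanishes unless all $N$ frequencies belonging to $\theta$ are odd. Moreover $|\hat\psi(j)|\le1$. Write $\kappa(t)=\sum_j\kappa_je^{\mathrm i\pi jt}$, where $\kappa_j\ge0$ and $\sum_j\kappa_j=1$. The odd coefficients sum to $(1-\kappa(1))/2\le\frac12$. Therefore
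\[
\|\mu(\psi)\|_{\mathbb H}^2=\sum_{j\in\Z^n}|\hat\psi(j)|^2\prod_l\kappa_{j_l}\le2^{-N}.
\]
By~\eqref{eq:line}, the difference $p^\tau_x-p^\tau_{x'}$ is a multiple of $\psi$ plus an orthogonal remainder of norm at most $e^{-n}$. The claim follows, because $\|\mu(f)\|_{\mathbb H}\le\|f\|_{L^1}\le\|f\|_{\Lr}$.
\end{proof}

Thus the contraction considered in~\cite{BKHKS} is exponentially large, and the embedded distances lie far below the Monte Carlo error of any polynomial number of simulations. Someone who sees the formula can still guess the reaction coordinate $\prod_i\cos\big(\pi(\theta_i-(z_i+z_{i+1})/2)\big)$. The random graph in Theorem~\ref{thm:main} is what rules out such a guess.

\section{Conclusion and future work}
\label{sec:conclusion}

We have shown that a low-dimensional transition manifold, a large spectral gap and a moderate force field do not, even together, make reaction coordinates computable at subexponential cost. This remains true if only two test points are of interest, and if sampling and normalization are provided for free. A guarantee of polynomial cost therefore needs a further assumption that links the slow modes to features the algorithm can represent. The regularity assumption of~\cite{BKHKS} is of this kind.

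The result has two limitations. First, the Hessian bound is polylogarithmic and not constant, because the construction needs $b\ge\log n$ to keep all coordinates near the graph at once. We do not know whether an exponential lower bound holds with a Hessian bounded independently of~$n$. Second, the bound for all algorithms concerns potentials that are accessible only through evaluations. For force fields with short-range interactions we have shown only that product kernels fail. It would be valuable to know which physical structure makes these force fields tractable for other methods.

\appendix
\section{Proofs of the auxiliary results}
\label{sec:proofs}

We use Chernoff's bound in the following form~\cite{AS}: a sum of independent indicators with mean at least $\nu$ is less than $\nu/2$ with probability at most $e^{-\nu/8}$.

\begin{proof}[Proof of Proposition~\ref{prop:reducible}]
If $\int f\rho_j=0$ for all $j$, then $\int f^2\rho\le C_0\int|\nabla f|^2\rho$. The min-max principle gives $\lambda_d\ge1/C_0$, as in~\cite{KLV}. The functions $f_j=(1-2C_0\operatorname{dist}(\cdot,A_j))_+$ are positive on disjoint sets. They satisfy $\int f_j^2\rho\ge w_j/2$ and $\int|\nabla f_j|^2\rho\le4C_0^2e^{-b}$. Hence $\lambda_{d-1}\le Ce^{-b}$.

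(a) Put $L=C_0b^2$. Conjugation with $\sqrt\rho$ turns the negative generator into a Schr\"odinger operator with potential $\frac14|\nabla V|^2-\frac12\operatorname{tr}\nabla^2V\ge-nL/2$. The free heat kernel of $\X$ is at most one at time two, so the Feynman--Kac formula gives $p^2_x(x)\le e^{nL}$. The torus has volume $2^n$ and diameter $\sqrt n$, so Taylor expansion at a minimum of $V$ gives $\rho\ge2^{-n}e^{-nL/2}$. By reversibility,
\[
\|p^1_x\|^2_{\Lr}=p^2_x(x)/\rho(x)\le2^ne^{3nL/2}.
\]
The left side of~\eqref{eq:line} is at most $e^{-\lambda_2(\tau-1)}\|p^1_x\|_{\Lr}$, which proves~\eqref{eq:line} for $C$ large.

The set $\{p^\tau_x\}$ is path-connected in $\Lr$. It therefore contains an arc that joins the images of a minimizer and a maximizer of $\phi_1$. On this arc, the continuous functional $p^\tau_x\mapsto\int\phi_1p^\tau_x=e^{-\lambda_1\tau}\phi_1(x)$ takes all its possible values. By~\eqref{eq:line}, every $p^\tau_x$ is within $e^{-n}$ of the arc.

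(b) We have $\lambda_1\tau=O(b^2ne^{-b})\to0$. Put $f=f_1-f_2$ and $g=(\rho_1-\rho_2)/(2\rho)$. Then $|f|,|g|\le1$ and $\int fg\rho\ge1-2e^{-b}$. In $L^2_\rho$, this gives $\|f-g\|\to0$ and $\|g\|\to1$, and the latter means $\|\rho_1-\rho_2\|_{\Lr}\to2$. The function $g$ has mean zero. The component of $f$ along $\phi_2,\phi_3,\dots$ has squared norm at most $C_0\int|\nabla f|^2\rho\to0$. Thus $\|\phi_1-g\|\to0$ and $\|\phi_1-f\|\to0$ for a suitable sign of $\phi_1$. The remaining claims follow from~\eqref{eq:line}, from $\rho_j\le2\rho$, and from $\rho_j=(1+(-1)^{j-1}g)\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
We start from Gallager's codes~\cite{Gal}. There is $\delta>0$ such that, for every large multiple $K$ of six, some linear code $\mathcal C\subset\F_2^K$ has minimum weight at least $\delta K$ and is defined by $K/2$ parity checks. Each check involves at most six bits, and each bit lies in at most three checks. In particular $|\mathcal C|\ge2^{K/2}$.

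We amplify the distance as in~\cite{ABNNR}. Choose $D$ with $4(1-\delta)^{D\alpha}<1$, and take independent uniform permutations $\varpi_1,\dots,\varpi_D$ of $[K]$. Fix a nonzero codeword and a set $S\subset[K]$ with $|S|\ge\alpha K$. The probability that all $\varpi_j(S)$ avoid the support of the codeword is at most $(1-\delta)^{D\alpha K}$. There are at most $4^K$ such pairs. So we can fix permutations such that, for every nonzero $\xi\in\mathcal C$, fewer than $\alpha K$ indices $l$ satisfy $\xi_{\varpi_1(l)}=\dots=\xi_{\varpi_D(l)}=0$.

Let $I=[K]\times\F_2^D$, and index the rows of $H$ by $[K]\sqcup I$. The columns of $H$ are the checks of $\mathcal C$ and, for each $i=(l,t)\in I$, the vector $e_i+\sum_jt_je_{\varpi_j(l)}$ reduced modulo two. Row and column weights are bounded in terms of $D$. Take $K$ as large as possible subject to $N+M+3\le n$, and add zero columns to reach equality.

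The characters of $\Gamma$ are $v\mapsto(-1)^{\xi\cdot v}$, where $\xi\in\F_2^N$ is orthogonal to all columns. This means that $\xi|_{[K]}\in\mathcal C$ and $\xi_{(l,t)}=\sum_jt_j\xi_{\varpi_j(l)}$. Hence $|\Gamma|=|\mathcal C|$. The average of $(-1)^{\xi_{(l,t)}}$ over $t$ is one if all $\xi_{\varpi_j(l)}$ vanish, and zero otherwise. Averaging over $l$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Give each vertex $\Delta$ numbered arcs with independent uniform directions in $I$. Let $P(u,u')$ be the probability that a given arc of $u$ leads to $u'$. The matrix $P$ is symmetric and stochastic. By Lemma~\ref{lem:code}, it has the simple eigenvalues $\pm1$, and all others lie in $[-\alpha,\alpha]$. All vertices are equivalent by symmetry, so
\begin{equation}
\label{eq:P}
P^\ell(u,u)\le\frac2{|U|}+\alpha^\ell,\qquad\sum_{u\in S,\,u'\notin S}P(u,u')\ge\frac{1-\alpha}2|S|\quad\text{if }|S|\le\frac{|U|}2 .
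\end{equation}

We use the Lov\'asz local lemma~\cite[Lemma~5.1.1]{AS} in the following form. Suppose that each bad event $E$ depends only on the arcs owned by a nonempty set $S(E)$, and that
\begin{equation}
\label{eq:LLL}
\sum_{E:\,u\in S(E)}\Prob(E)\,e^{|S(E)|}\le\tfrac12\qquad\text{for all }u\in U .
\end{equation}
Then with positive probability no bad event occurs. To obtain this from the usual statement, put $x_E=\Prob(E)e^{|S(E)|}$. Since $1-x\ge e^{-2x}$ on $[0,\frac12]$, the product of the factors $1-x_{E'}$ over all $E'$ with $S(E')\cap S(E)\ne\emptyset$ is at least $e^{-|S(E)|}$.

The bad events of the first kind say that specified arcs form a specified cycle of length $\ell$, where $2\le\ell\le100J$. Here $S(E)$ is the vertex set of the cycle. For each edge of the cycle there are at most $2\Delta$ choices of owner and arc number. By~\eqref{eq:P}, these events contribute at most
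\[
\sum_{\ell=2}^{100J}(2e\Delta)^\ell\Big(\alpha^\ell+\frac2{|U|}\Big)\le\sum_{\ell\ge2}\Big(\frac e{10}\Big)^\ell+\frac{4(2e\Delta)^{100J}}{|U|}\le\frac14
\]
to~\eqref{eq:LLL}, if $J=\lceil cn\rceil$ with $c$ small.

The bad events of the second kind are indexed by the sets $S$ with $1\le|S|=\ell\le|U|/2$. The event $E_S$ says that $S$ spans a connected subgraph and that fewer than $\Delta\ell/5$ arcs lead out of $S$. Condition on $\ell-1$ specified arcs forming a specified spanning tree of $S$. By~\eqref{eq:P}, the expected number of other arcs leading out of $S$ is at least $(1-\alpha)\Delta\ell/2-\ell\ge2\Delta\ell/5$. So $E_S$ has conditional probability at most $e^{-\Delta\ell/20}$. There are at most $4^\ell$ rooted plane trees with $\ell$ vertices, and at most $(2\Delta)^\ell$ choices of owners and arc numbers. For each such choice, the probabilities of all placements of the tree with root $u$ sum to at most one, because $P$ is symmetric and stochastic. These events therefore contribute at most $\sum_{\ell\ge1}(8e\Delta e^{-\Delta/20})^\ell\le\frac14$.

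Hence some outcome avoids all bad events. It satisfies (a), and it satisfies (b) for connected sets. For a general $S$, add the bounds for its connected components.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
This is a simple case of the expansion of random lifts~\cite{AL}. Condition on the closed groups. By Lemma~\ref{lem:base}(b), at least $\Delta|S|/10$ open arcs lead out of every $S\subset U$ with $|S|\le|U|/2$. Use the $\gamma_u$ to identify $\G_j$ with $U\times F_j$, so that its edges are given by the $h_e$.

Let $W\subset U\times F_j$ contain at most half of the vertices, and let $\partial W$ be its edge boundary. We show that $|\partial W|\ge|W|$. Let $S^+$ be the set of $u$ whose fiber $\{u\}\times F_j$ meets $W$, and $S^-$ the set of $u$ whose fiber lies in $W$. Then $|S^-|\le|U|/2$. Every open arc leading out of $S^+$ or out of $S^-$ has a lift in $\partial W$. There are three cases.
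\begin{itemize}[itemsep=0ex]
\item If $|S^+|\le|U|/2$, then $|\partial W|\ge\Delta|S^+|/10\ge|W|$.
\item If $|S^-|\ge|U|/4$, then $|\partial W|\ge\Delta|U|/40\ge|W|$.
\item Otherwise $|S^+\setminus S^-|\ge|U|/4$. A uniform permutation of $F_j$ maps a given nonempty proper subset onto a prescribed set with probability at most $\frac12$. So each open arc owned by $S^+\setminus S^-$ has a lift in $\partial W$ with probability at least $\frac12$, independently. The expected number of such arcs is at least $\Delta|U|/10$. Thus $|\partial W|\ge\Delta|U|/20\ge|W|$, except with probability $e^{-\Delta|U|/80}=e^{-5m|U|}$.
\end{itemize}
There are at most $m2^{m|U|}$ pairs $(j,W)$, so the total failure probability is at most $e^{-|U|}$.

Let $\vol W$ be the sum of the degrees in $W$. Every vertex owns $\Delta'$ edges, so $\vol W\le2\Delta'|W|+|\partial W|\le2\Delta|\partial W|$. Applying this to the smaller side of a cut, every $W\subset\G_j$ satisfies $|\partial W|\ge\Phi\min(\vol W,\vol(\G_j\setminus W))$ with $\Phi=1/(2\Delta)$. Under this condition, Cheeger's inequality~\cite[Theorem~2.2]{Chung} gives~\eqref{eq:graphPI} with $C=2/\Phi^2$.
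\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hessian}]
\emph{The background.} The function $R_0$ is a product of $N$ one-dimensional factors and one three-dimensional factor. Each factor is a sum of Gaussians centered at the points $p$ of a fixed periodic set. Its logarithm has gradient $\beta\,\E(p-y)$ and Hessian $-\beta\,\mathrm{Id}+\beta^2\operatorname{Cov}(p)$, where $p$ carries weights proportional to $e^{-\beta|y-p|^2/2}$. The quantity $\E|y-p|^2$ decreases in $\beta$ and is bounded uniformly in $y$ at $\beta=1$. So the logarithm of each factor has gradient $O(\beta)$ and Hessian $O(\beta^2)$. As $\nabla^2\log R_0$ is block diagonal, its norm is at most $C\beta^2$.

\emph{One point of a link.} Let $p$ lie on a link of direction $i$, and put $\ell_p(y)=\log\varphi(y-p)-\log R_0(y)$. We claim that
\begin{equation}
\label{eq:ell}
\ell_p(y)\le C_1\beta,\qquad|\nabla\ell_p(y)|\le C_1\beta,\qquad\|\nabla^2\ell_p(y)\|\le C_1\beta^2\qquad\text{if }\|y-p\|_\infty\le2s,
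\end{equation}
with $C_1$ depending only on $m$. The Hessian bound follows from the previous step. The function $\ell_p$ is a sum over the factors. The terms of coordinate $i$ and of the last three coordinates are at most $C\beta$ and have gradients $O(\beta)$. In any other coordinate $l$, the entry $p_l$ is an integer and $t=y_l-p_l$ satisfies $|t|\le\frac14$. The corresponding term is
\[
-\log\sum_{j\in\Z}e^{-\beta(j^2-2jt)/2}\le0 .
\]
Its derivative is at most $\beta\sum_{j\ne0}|j|e^{-\beta j^2/4}\le C\beta/n$ in absolute value, because $\beta\ge4\log n$. This proves~\eqref{eq:ell}.

\emph{The cutoff.} Since $\eta\ge0$, we have $\eta'^2\le2\|\eta''\|_\infty\,\eta$. Hence $|\nabla\Sigma|^2\le C\Sigma\le C$ on the support of $\zeta$. The matrix $\nabla^2\Sigma$ is diagonal with bounded entries. It follows that $|\nabla\zeta|$ and $\|\nabla^2\zeta\|$ are bounded independently of $n$.

\emph{The sum.} Write $R=R_0(1+Q_\beta)$, where
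\[
Q_\nu(y)=\sum_{\text{links }e\text{ of }\G}\int_0^1e^{\ell_{e(t)}(y)}\,\zeta(y-e(t))^\nu\,dt .
\]
The last two steps give $|\nabla Q_\beta|\le C\beta\,Q_{\beta-2}$ and $\|\nabla^2Q_\beta\|\le C\beta^2Q_{\beta-2}$. For any $K>0$, distinguishing whether $\zeta\ge e^{-K}$ shows that $\zeta^{\beta-2}\le e^{2K}\zeta^\beta+e^{-K(\beta-2)}$. By Lemma~\ref{lem:separation}, at most $2mn$ links contribute at any point. Together with~\eqref{eq:ell}, this yields
\[
Q_{\beta-2}\le e^{2K}Q_\beta+2mn\,e^{C_1\beta-K(\beta-2)}\le e^{2K}Q_\beta+1
\]
for a sufficiently large $K$ depending only on $m$. Therefore
\[
\|\nabla^2\log(1+Q_\beta)\|\le\frac{\|\nabla^2Q_\beta\|}{1+Q_\beta}+\frac{|\nabla Q_\beta|^2}{(1+Q_\beta)^2}\le C\beta^2 . \qedhere
\]
\end{proof}

\end{document}
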